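# Recovering a Jump Signal from Indifference Prices of One Maturity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what the option quotes of an investor reveal about the signal that warns her of price jumps. The investor has exponential utility and finite position limits. She models returns by a Lévy process with a nonzero Brownian part and bounded jumps larger than $-1$, and the part of these jumps predicted by the signal has finite variation. We observe only her indifference prices for portfolios, of all sizes, of European call spreads with one fixed maturity and strikes above an arbitrary level. We prove that these prices determine her risk aversion, her limits, her beliefs, and the rate at which jumps are announced with each posterior law, up to exactly two ambiguities. A shift of the limits can be offset by an Esscher transform of the beliefs, and once a signal makes the direction of a jump certain, the rest of its content is invisible. The main step shows that a vanishing power of the stock price lets one maturity imitate all shorter ones. We finally show by example that the conclusion fails if the size of the claims is capped or the limits are removed.

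## 1 Introduction

In an incomplete market, the price at which an investor agrees to sell an option depends on how well she can hedge it. Indifference pricing, which goes back to Hodges and Neuberger [11], makes this precise through utility maximization. For exponential utility and constrained strategies, Hu *et al.* [12] solve the problem in a Brownian market by a Backward Stochastic Differential Equation (BSDE for short). Morlais [17] treats markets with jumps. Lim and Quenez [13] observe that, under compact constraints, the value function itself solves a Lipschitz BSDE.

Bank and Körber [2] introduce an investor who receives a signal just as a jump is about to occur and may adjust her position to it. They solve her investment problem for power utility, and Bank and Sedrakjan [3] study games between such investors. Abbas Turki, Dro and Kharroubi [1] bring contingent claims into this model. For exponential utility, position limits and jumps of finite variation, they characterize the value of the option seller by a BSDE and compute it for two families of signals. Dro [10] extends the approach to several assets.

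All these works take the signal as given. But a signal is private, whereas the quotes it produces are seen by others. We therefore study the converse question: *can the signal be read from the quotes?* In particular, can an informed investor be told apart from one who merely has other beliefs, another risk aversion or other limits?

Theorem 4.1 gives a complete answer for exponential investors with finite limits, under the assumptions of Section 2. These allow jumps of infinite variation. Fix one maturity and one strike level, however high. Two investors quote the same prices for all portfolios of call spreads above that level if and only if, after an Esscher transform that centres their limits, they share:

- the risk aversion, the limits, the drift and the volatility;
- the Lévy measure of the jumps that come without warning;
- the Lévy measure of the jumps whose direction is announced with certainty;
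- the intensity of the posterior laws attached to all other jumps.

They then agree on every bounded path-dependent claim of every maturity. Under the no-arbitrage condition of [2], no direction is ever certain, so the whole law of the posteriors is recovered. This is a uniqueness theorem for exact quotes, and we make no claim about stability.

Several inverse results are close to ours. For linear prices, the calls of one maturity give one marginal law, by Breeden and Litzenberger [5], and one marginal determines a Lévy process. Preferences and beliefs have been recovered from consumption and investment choices, see Cuoco and Zapatero [7]. In decision theory, Dillenberger *et al.* [9] and Lu [15] identify a distribution of posteriors from choices involving arbitrary menus of acts. There the observer designs the decision problem, whereas here he can only add a terminal payoff to a fixed trading problem.

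Converse theorems for BSDEs, such as those of Briand *et al.* [6] and De Scheemaekere [8], reach the driver through arbitrarily short time intervals, which we do not observe. At a fixed horizon, Liu *et al.* [14] recover analytic nonlinearities by repeated linearization around small data. Our driver is not analytic, and Proposition 7.1 shows that small claims do not suffice.

Our proof has two main steps. The first creates the missing short maturities. We add to the exponential of the payoff a term $\varepsilon S_T^\theta$, with $\theta$ large and $\varepsilon$ very small. Up to a date which we select through $\varepsilon$, this term pins the investor to her limits. After that date she ignores it. Her value then converges to a short-maturity value composed with a linear convolution, which can be identified and removed.

The second step recovers the posteriors from the driver. A payoff only multiplies a posterior by a positive weight, so the investor only ever compares weighted upward jumps with weighted downward jumps. We show that these comparisons are enough.

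Sections 2 and 3 describe the market and the strategies. Section 4 states the main result. Section 5 introduces the BSDE and proves sufficiency, and Section 6 proves necessity. Section 7 contains the examples, and the appendix proves the uniqueness result for posteriors.

## 2 Market model

### 2.1 Probabilistic settings

Let $W$ be a Brownian motion and $N$ an independent Poisson measure on $\mathbb R_+\times\mathbb R$ with intensity $dt\otimes\nu(de)$, where $\nu$ is a Lévy measure. We write $\tilde N$ for the compensated measure, $\mathbb F$ for the completed filtration of $(W,N)$, and $\mathcal P$ for the predictable $\sigma$-algebra. The constant $C$ may change from line to line.

Jump sizes are denoted by $y$ and belong to $\mathbb J=(-1,0)\cup(0,\infty)$. For a measure $k$ on $\mathbb J$ we write $\langle k,\phi\rangle=\int\phi(y)k(dy)$. The set of probabilities on $\mathbb J$ carries the $\sigma$-algebra generated by these maps, with $\phi$ bounded and Borel.

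### 2.2 The stock and the signal

The interest rate is zero. Fix $\kappa\in\mathbb R$, $\sigma>0$ and Borel maps $\eta,\gamma$ such that
$$\eta>-1,\qquad |\eta(e)|+|\gamma(e)|\le C(1\wedge|e|).\tag{2.1}$$
The return $R$, the stock $S$ and the signal $G$ are given by $S_0=1$ and
$$R_t=\kappa t+\sigma W_t+\int_0^t\!\!\int\eta\,d\tilde N,\qquad dS_t=S_{t-}dR_t,\qquad G_t=\int_0^t\!\!\int\gamma\,d\tilde N .$$
The process $L=\log S$ is a Lévy process, and $L_t$ has a positive density for $t>0$. All positive moments of $S_t$ are finite.

Let $\Pi$ be the Lévy measure of $R$. We disintegrate the image of $\nu|_{\{\gamma\ne0,\eta\ne0\}}$ under $(\gamma,\eta)$ as $\mu(dg)K_g(dy)$. Here $K_g$ is a probability on $\mathbb J\cap[-1,C]$, namely the posterior law of a jump announced by the signal $g\neq0$. Signals that are not followed by a jump have no effect on wealth and are disregarded.

We set $\hat\eta(g)=\langle K_g,y\rangle$ and assume, as in [2], that
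$$\int|\hat\eta(g)|\,\mu(dg)<\infty.\tag{2.2}$$
This is weaker than the condition $\int|\eta|d\nu<\infty$ of [1]. On the other hand, [1] allows $\eta=-1$, which we exclude.

### 2.3 Three kinds of jumps

Let $\Gamma_+$ and $\Gamma_-$ be the sets of signals $g\ne0$ for which $K_g$ is carried by $(0,\infty)$ and by $(-1,0)$ respectively. For every other signal, $K_g$ is *two-sided*, meaning that it charges both intervals. We define:

- $\Pi_0$, the image of $\nu|_{\{\gamma=0,\eta\neq0\}}$ under $\eta$, which describes the unannounced jumps;
- $\Pi_1=\int_{\Gamma_+\cup\Gamma_-}K_g\,\mu(dg)$, which describes the jumps of announced direction;
- $\Lambda$, the image of $\mu|_{(\Gamma_+\cup\Gamma_-)^c}$ under $g\mapsto K_g$, which is the intensity of the two-sided posteriors.

By (2.2), $\langle\Pi_1,|y|\rangle<\infty$. Setting $b=\kappa-\int\hat\eta\,d\mu$, we have
$$\Pi=\Pi_0+\Pi_1+\int k\,\Lambda(dk),\qquad b=\kappa-\langle\Pi_1,y\rangle-\int\langle k,y\rangle\Lambda(dk).\tag{2.3}$$

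## 3 Signal strategies and related wealth

As in [1, 2], a strategy is a bounded $\mathcal P\otimes\mathcal B(\mathbb R)$-measurable field $p$, and $p_t(\Delta G_t)$ is the amount held in the stock. Its gain is
$$X^p_t=\int_0^tp_s(0)\,dR_s+\lim_{n\to\infty}\sum_{s\le t,\ |\Delta G_s|>1/n}\big(p_s(\Delta G_s)-p_s(0)\big)\Delta R_s.\tag{3.1}$$
By compensating the sum and using (2.2), we see that the limit exists in $L^1$ and that
$$X^p_t=\int_0^tp_s(0)(b\,ds+\sigma dW_s)+\int_0^t\!\!\int p_s(\gamma)\eta\,d\tilde N+\int_0^t\!\!\int p_s(g)\hat\eta(g)\mu(dg)ds.\tag{3.2}$$
This is the wealth process of [2, Theorem 2.4] and [1].

Fix $a>0$. Let $\mathcal A_a$ be the set of strategies with values in $[-a,a]$. A *rule* is a Borel map $q:\mathbb R\to[-a,a]$, which we also view as a strategy constant in time. For a number $r$ and a rule $q$ we set
$$\alpha_0(r)=\frac{\sigma^2}2r^2-br+\langle\Pi_0,e^{-ry}-1+ry\rangle,\qquad \alpha(q)=\alpha_0(q(0))+\int\langle K_g,e^{-q(g)y}-1\rangle\mu(dg).$$
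The last integrand is bounded by $a|\hat\eta(g)|+C\langle K_g,y^2\rangle$, so $\alpha$ is bounded. For $q\in\mathcal A_a$, Itô's formula shows that $D^q=\exp(-X^q)$ satisfies
$$dD^q_t=D^q_{t-}\Big(\alpha(q_t)dt-\sigma q_t(0)dW_t+\int\big(e^{-q_t(\gamma)\eta}-1\big)\tilde N(dt,de)\Big).\tag{3.3}$$
We also introduce the finite measure $m(dg)=\delta_0(dg)+\langle K_g,y^2\rangle\mu(dg)$.

**Lemma 3.1.** *Fix $T>0$.*

*(i) Uniformly in $q\in\mathcal A_a$ and $s,t\le T$,*
$$\mathbb E|X_t^q|+\mathbb E\sup_{[0,T]}|D^q|^2\le C,\qquad \mathbb E|D^q_t-D^q_s|^2\le C|t-s|.$$

*(ii) If $q^n,q\in\mathcal A_a$ and $q^n\to q$ in $\mathbb P\otimes ds\otimes m$-measure on $\Omega\times[0,t]\times\mathbb R$, then $D_t^{q^n}\to D_t^q$ in $L^1$.*

*Proof.* The first two coefficients in (3.3) are bounded, and the third is bounded by $C|\eta|$. Hence (i) follows from (3.2), Doob's inequality and Gronwall's lemma.

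The measure $|\hat\eta|\mu$ and the image of $\eta^2\nu$ under $\gamma$ are finite and absolutely continuous with respect to $m$. By (3.2), Itô's isometry and bounded convergence, $X_t^{q^n}\to X_t^q$ in $L^1$. The uniform integrability given by (i) yields (ii). ∎

## 4 Exponential utility and indifference prices

### 4.1 The prices of an investor

An *investor* consists of a model $(\kappa,\sigma,\nu,\eta,\gamma)$ as in Section 2, a risk aversion $\lambda>0$, and finite limits $\underline\pi,\overline\pi\ge0$, not both zero. Her strategies take values in $[-\underline\pi,\overline\pi]$. For a nonnegative $\xi\in L^2(\mathcal F_T)$ we put
$$J_T(\xi)=\inf_p\mathbb E\big[e^{-\lambda X_T^p}\xi\big].$$
This functional is positively homogeneous, and Lemma 3.1 gives
$$|J_T(\xi)-J_T(\xi')|\le C\|\xi-\xi'\|_{L^2}.\tag{4.1}$$
By Jensen's inequality, $J_T(1)>0$.

A *claim* of maturity $T$ is a bounded measurable functional $F$ of $(S_t)_{t\le T}$. The maximal expected utility of a seller with capital $x$ is $-e^{-\lambda x}J_T(e^{\lambda F})$. Her indifference price is therefore
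$$\mathfrak p_T(F)=\frac1\lambda\log\frac{J_T(e^{\lambda F})}{J_T(1)}.$$

Set $r_0=\lambda(\overline\pi-\underline\pi)/2$. The *centred version* of the investor has the same $\lambda,\sigma,\eta,\gamma$, both limits equal to $\pi^\circ=(\underline\pi+\overline\pi)/2$, and
$$\nu^\circ=e^{-r_0\eta}\nu,\qquad \kappa^\circ=\kappa-r_0\sigma^2+\langle\Pi,y(e^{-r_0y}-1)\rangle.\tag{4.2}$$
It satisfies (2.2), because $|\langle K_g,ye^{-r_0y}\rangle|\le|\hat\eta(g)|+C\langle K_g,y^2\rangle$.

**Proposition 4.1.** *An investor and her centred version have the same indifference prices.*

*Proof.* Let $d\mathbb P^\circ/d\mathbb P=e^{-r_0R_T}/\mathbb E[e^{-r_0R_T}]$. By Girsanov's theorem, the model under $\mathbb P^\circ$ on $[0,T]$ is the one given by (4.2). Formula (3.1), with the limit taken in probability, is unchanged by an equivalent change of measure.

Writing $p=p^\circ+r_0/\lambda$, we have $|p^\circ|\le\pi^\circ$ and $\lambda X^p=\lambda X^{p^\circ}+r_0R$. Hence $J_T=\mathbb E[e^{-r_0R_T}]\,J_T^\circ$, and the constant factor cancels in the price. ∎

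### 4.2 The identification result

We call *characteristics* of an investor the following data of her centred version:
$$(\lambda,\ \pi^\circ,\ \kappa^\circ,\ \sigma,\ \Pi_0^\circ,\ \Pi_1^\circ,\ \Lambda^\circ).$$
A *portfolio of call spreads above $s_*$* is a finite real linear combination of payoffs $(S_T-s_1)^+-(S_T-s_2)^+$ with $s_*\le s_1<s_2$.

**Theorem 4.1.** *Fix $T>0$ and $s_*>0$. For two investors as defined in Section 4.1, the following are equivalent.*

*(i) They give the same price to every portfolio of call spreads above $s_*$ with maturity $T$.*

*(ii) They have the same characteristics.*

*(iii) They give the same price to every claim of every maturity.*

Clearly (iii) implies (i). We prove (ii)⇒(iii) in Section 5 and (i)⇒(ii) in Section 6.

**Corollary 4.1.** *(a) An investor with $\mu\neq0$ never satisfies (i) with an investor who has no signal, whatever the beliefs, risk aversion and limits of the latter.*

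*(b) Suppose that (i) holds, and that the investors have either the same limits or the same law of $S$. Then they have the same $(\lambda,\underline\pi,\overline\pi,\kappa,\sigma,\Pi_0,\Pi_1,\Lambda)$. For each claim they also have the same maximal expected utility, both with their signals and without them.*

*Proof.* We have $\mu=0$ if and only if $\Pi_1^\circ=0$ and $\Lambda^\circ=0$, which gives (a).

In (b), the investors have the same $r_0$. This is clear if the limits agree. If the laws of $S$ agree, it holds because $\kappa^\circ$ in (4.2) is strictly decreasing in $r_0$.

Centring multiplies $\Pi_0$ and $\Pi_1$ by $e^{-r_0y}$. It replaces $\Lambda$ by the image of $\langle k,e^{-r_0y}\rangle\Lambda(dk)$ under $k\mapsto e^{-r_0y}k/\langle k,e^{-r_0y}\rangle$. These operations and (4.2) are inverted by changing $r_0$ into $-r_0$, so the uncentred data agree.

Finally $J_T=\mathbb E[e^{-r_0R_T}]J_T^\circ$, and Section 5.1 shows that $J^\circ_T$ depends only on the characteristics. Removing the signal replaces $(\Pi_0,\Pi_1,\Lambda)$ by $(\Pi,0,0)$, so the same argument applies without signals. ∎

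## 5 Optimality and BSDEs with jumps

From now on investors are centred. We set $a=\lambda\pi^\circ$ and use the scaled strategies $q=\lambda p$, so that $J_T(\xi)=\inf_{q\in\mathcal A_a}\mathbb E[D^q_T\xi]$.

### 5.1 A Lipschitz BSDE

Following Lim and Quenez [13], we work with the value rather than its logarithm. For $(v,z,u)\in\mathbb R\times\mathbb R\times L^2(\Pi)$, let
$$f_0(v,z,u,r)=\alpha_0(r)v-\sigma rz+\langle\Pi_0,u\,(e^{-ry}-1)\rangle,\qquad f_1(k,v,u,r)=\langle k,(v+u)(e^{-ry}-1)\rangle .$$
For a rule $q$, we define
$$f^q(v,z,u)=f_0(v,z,u,q(0))+\int f_1(K_g,v,u,q(g))\mu(dg).$$
Equivalently,
$$f^q(v,z,u)=\alpha(q)v-\sigma q(0)z+\int_{\eta\ne0} u(\eta)\big(e^{-q(\gamma)\eta}-1\big)d\nu .$$
These are linear forms with uniformly bounded norms. Our driver is
$$f(v,z,u)=\min_{|r|\le a}f_0(v,z,u,r)+\langle\Pi_1,(v+u)(e^{-a|y|}-1)\rangle+\int\min_{|r|\le a}f_1(k,v,u,r)\,\Lambda(dk).\tag{5.1}$$
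It is the minimum of $f^q$ over the rules equal to $\pm a$ on $\Gamma_\pm$, so it is Lipschitz. When $v+u\ge0$, these values on $\Gamma_\pm$ are optimal. Hence
$$f(v,z,u)=\min_{q\text{ rule}}f^q(v,z,u)\qquad\text{if }v+u\ge0\quad\Pi\text{-a.e.}\tag{5.2}$$

Let $N^R$ be the jump measure of $R$. The filtration $\mathbb F^S$ of $S$ is generated by $W$ and $N^R$. Since $f$ is Lipschitz, for each $\xi\in L^2(\mathcal F^S_T)$ the equation
$$Y_t=\xi+\int_t^Tf(Y_{s-},Z_s,U_s)ds-\int_t^TZ_sdW_s-\int_t^T\!\!\int U_s(y)\tilde N^R(ds,dy)\tag{5.3}$$
has a unique $\mathbb F^S$-adapted solution with $\mathbb E[\sup|Y|^2+\int_0^T(|Z_s|^2+\|U_s\|^2_{L^2(\Pi)})ds]<\infty$. The solution is the limit of the Picard iteration and depends continuously on $\xi$; see [4, Section 2].

**Proposition 5.1.** *Let $\xi\ge0$. For $q\in\mathcal A_a$ and $\tau\in[0,T]$,*
$$\mathbb E[D_T^q\xi\,|\,\mathcal F_\tau]=D^q_\tau Y_\tau+\mathbb E\Big[\int_\tau^TD^q_s\,(f^{q_s}-f)(Y_{s-},Z_s,U_s)\,ds\,\Big|\,\mathcal F_\tau\Big].\tag{5.4}$$
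*The integrand is nonnegative, and it vanishes for some $q^*\in\mathcal A_a$. In particular $J_T(\xi)=Y_0$, the infimum is attained, and $Y$ is nondecreasing in $\xi$.*

*Proof.* By (3.3) and the product rule, the drift of $D^qY$ is the integrand in (5.4). By Lemma 3.1 and the Cauchy–Schwarz inequality, both $\sup|D^qY|$ and the time integral of the absolute drift are integrable. The local martingale part is thus a martingale, which gives (5.4).

Define $q^*_s=\pm a$ on $\Gamma_\pm$. For other $g$, take the smallest minimizer of $f_0$ (if $g=0$) or of $f_1(K_g,\cdot)$ at $(Y_{s-},Z_s,U_s)$, and take $0$ on the null set where these are undefined. These functions are continuous in $r$ and jointly measurable, so $q^*\in\mathcal A_a$. The integrand vanishes for $q^*$, and therefore $Y\ge0$.

At a jump time, $Y_s=Y_{s-}+U_s(\Delta R_s)$. Hence $N^R$ does not charge the predictable set $\{Y_{s-}+U_s(y)<0\}$, which is then $\mathbb P\otimes ds\otimes\Pi$-null. Nonnegativity of the integrand now follows from (5.2). Thus $Y_\tau$ is the minimum of $\mathbb E[D^q_T\xi|\mathcal F_\tau]/D^q_\tau$ over $q$, which gives the last assertions. ∎

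*Proof of (ii)⇒(iii) in Theorem 4.1.* By (2.3) and (5.1), the characteristics determine $f$ and the law of $(W,N^R,S)$. For $\xi=e^{\lambda F}$ they therefore determine the laws of the Picard iterates, and hence $Y_0=J_T(e^{\lambda F})$. ∎

### 5.2 European claims

For a nonnegative Borel function $w$ bounded by $C(1+e^{Cx})$, we write
$$P_tw(x)=J_t\big(w(x+L_t)\big),\qquad J(w)=P_Tw(0).$$
By (4.1), $P_t$ preserves bounded uniformly continuous functions. Let $\mathcal W$ be the set of nonnegative functions in $\mathbb R+C_c^\infty(\mathbb R)$. Put $\ell(y)=\log(1+y)$, and let $\mathcal L$ be the generator of $L$:
$$\mathcal Lw(x)=\Big(\kappa-\frac{\sigma^2}2\Big)w'(x)+\frac{\sigma^2}2w''(x)+\langle\Pi,w(x+\ell)-w(x)-yw'(x)\rangle.$$

**Lemma 5.1.** *(i) If $w\in\mathcal W$ and $\xi=w(L_T)$, then $Y_{T-t}=P_tw(L_{T-t})$.*

*(ii) If $w\in\mathcal W$, then $\|P_tw-w\|_\infty\le Ct$ for $t\le T$, and*
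$$\lim_{t\downarrow0}\frac{P_tw(0)-w(0)}t=\mathcal Lw(0)+f\big(w(0),\sigma w'(0),w\circ\ell-w(0)\big).$$

*(iii) If nonnegative functions $w_n$ converge weak-star to $w$ in $L^\infty(\mathbb R)$, then $J(w_n)\to J(w)$.*

*Proof.* (i) Put $\tau=T-t$. For constant $x$, the solution on $[\tau,T]$ with terminal value $w(x+L_T-L_\tau)$ is the solution of horizon $t$ built on the increments of $(W,N^R)$ after $\tau$. Its value at $\tau$ is $P_tw(x)$. By pasting, the same holds for $\mathcal F^S_\tau$-measurable $x$ with finitely many values. We conclude by approximating $L_\tau$ and using continuity in $\xi$.

(ii) For a rule $q$, put
$$\mathcal G^qw(x)=\mathcal Lw(x)+f^q\big(w(x),\sigma w'(x),w(x+\ell)-w(x)\big).$$
These functions are bounded and Lipschitz, uniformly in $q$. For $q\in\mathcal A_a$, Itô's formula gives
$$\mathbb E[D_t^qw(x+L_t)]=w(x)+\mathbb E\int_0^tD^q_s\,\mathcal G^{q_s}w(x+L_s)\,ds.\tag{5.5}$$
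This proves the first bound. At $x=0$, the integrand differs from $\mathcal G^{q_s}w(0)$ by at most $C|D^q_s-1|+C(1\wedge|L_s|)$. The mean of this error tends to $0$ with $s$, uniformly in $q$. Taking the infimum over $q$ and using (5.2) gives the limit.

(iii) Fix $\delta\in(0,T)$ and put $\phi_n(x)=\mathbb E[(w_n-w)(x+L_\delta)]$. Since $L_\delta$ has a density, $\phi_n\to0$ pointwise and boundedly. Replacing $D^q_T$ by $D^q_{T-\delta}$ and conditioning, we get from Lemma 3.1
$$\sup_q\big|\mathbb E[D_T^q(w_n-w)(L_T)]\big|\le C\sqrt\delta+C\|\phi_n(L_{T-\delta})\|_{L^2}.$$
Let $n\to\infty$ and then $\delta\to0$. ∎

## 6 Recovery of the characteristics

### 6.1 Powers of large degree

For $\theta\ge1$, put $u_\theta(y)=(1+y)^\theta-1$ and
$$\psi(\theta)=\kappa\theta+\frac{\sigma^2}2\theta(\theta-1)+\langle\Pi,u_\theta-\theta y\rangle+f(1,\sigma\theta,u_\theta).$$
For a rule $q$, put $\Delta_\theta(q)=(f^q-f)(1,\sigma\theta,u_\theta)\ge0$.

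By Itô's formula and the homogeneity of $f$, the triple $Y_s=S_s^\theta e^{(T-s)\psi(\theta)}$, $Z=\sigma\theta Y_-$, $U=Y_-u_\theta$ solves (5.3) with $\xi=S_T^\theta$. Hence $J_T(S_T^\theta)=e^{T\psi(\theta)}$, and (5.4) reads
$$\mathbb E[D_T^qS_T^\theta]=e^{T\psi(\theta)}+\mathbb E\int_0^TD_s^q\,e^{\theta L_s+(T-s)\psi(\theta)}\Delta_\theta(q_s)\,ds.\tag{6.1}$$
Let $q^\infty$ be the rule equal to $-a$ on $\Gamma_-$ and to $a$ elsewhere.

**Lemma 6.1.** *There are rules $q^\theta$, a Borel function $\rho>0$ and a constant $C$ such that, for all $\theta\ge1$ and all rules $q$:*

*(i) $\psi(\theta)\ge\frac{\sigma^2}2\theta^2-C\theta$ and $\Delta_\theta(q)\le Ce^{C\theta}$;*

*(ii) $\Delta_\theta(q^\theta)=0$ and $\Delta_\theta(q)\ge C^{-1}\int\rho^\theta|q-q^\theta|^2dm$;*

*(iii) $q^\theta\to q^\infty$ pointwise as $\theta\to\infty$.*

*Proof.* (i) Replace $f$ by $f^q$ in the definition of $\psi$. The result is $\frac{\sigma^2}2\theta^2+O(\theta)$, uniformly in $q$, plus the $\nu$-integral of
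$$\big(u_\theta(\eta)-\theta\eta\big)e^{-q(\gamma)\eta}+\theta\eta\big(e^{-q(\gamma)\eta}-1\big).$$
The first term is nonnegative by Bernoulli's inequality, and the second is at least $-C\theta\eta^2$. This bounds $\psi$ from below. The bound on $\Delta_\theta$ follows from $|u_\theta(y)|\le e^{C\theta}|y|$ on the support of $\Pi$.

(ii) Consider $\varphi_0(r)=f_0(1,\sigma\theta,u_\theta,r)$ and, for $g\ne0$, $\varphi_g(r)=\langle K_g,(1+y)^\theta(e^{-ry}-1)\rangle$. Set
$$\rho(0)=1,\qquad \rho(g)=\frac{\langle K_g,y^2(1+y)\rangle}{\langle K_g,y^2\rangle}.$$
On $[-a,a]$ we have $\varphi_0''\ge\sigma^2$. By Jensen's inequality,
$$\varphi_g''\ge C^{-1}\langle K_g,y^2(1+y)^\theta\rangle\ge C^{-1}\langle K_g,y^2\rangle\rho(g)^\theta.$$
Let $q^\theta(g)$ be the unique minimizer of $\varphi_g$ on $[-a,a]$. Then (ii) follows from (5.2) and strong convexity.

(iii) Since $yu_\theta(y)\ge0$, we have $\varphi_0'(a)\le C-\sigma^2\theta$. If $K_g$ charges $(0,\infty)$, then
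$$\varphi_g'(a)=-\langle K_g,y(1+y)^\theta e^{-ay}\rangle\to-\infty.$$
In both cases the minimizer is $a$ for large $\theta$. If $g\in\Gamma_-$, then $\varphi_g$ is increasing and the minimizer is $-a$. ∎

The rule $q^\infty$ defines linear operators
$$Q_s\phi(x)=\mathbb E\big[D^{q^\infty}_s\phi(x+L_s)\big].$$
By (3.3) and Girsanov's theorem, $e^{-s\alpha(q^\infty)}D_s^{q^\infty}$ is the density process of a probability under which $L$ is a Lévy process with Gaussian variance $\sigma^2$. So, for $s>0$, $Q_s$ is a convolution operator whose kernel is a Gaussian density convolved with a finite measure. In particular, $Q_s\phi$ is real analytic for bounded $\phi$.

The Fourier transform of the kernel is $e^{s\chi}$, where $\chi$ is continuous, $\chi(0)$ is real, and
$$\lim_{\omega\to\infty}\omega^{-2}\operatorname{Re}\chi(\omega)=-\sigma^2/2.\tag{6.2}$$

The next result is the central step. Its left side involves only the maturity $T$, while its right side contains the shorter maturity $t$.

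**Proposition 6.1.** *Fix $x_*\in\mathbb R$ and $0<t<T$. Put*
$$e_\theta(x)=e^{\theta x}\mathbf 1_{x>x_*},\qquad \varepsilon_\theta=\big(J(1)/J(e_\theta)\big)^{t/T}.$$
*For every $w\in\mathcal W$,*
$$\lim_{\theta\to\infty}\big[J(w+\varepsilon_\theta e_\theta)-J(\varepsilon_\theta e_\theta)\big]=Q_{T-t}P_tw(0).$$

*Proof.* Put $\tau=T-t$.

*Step 1: a penalized problem.* By (4.1), $|J(e_\theta)-e^{T\psi(\theta)}|\le Ce^{\theta x_*}$. Since $\psi$ grows at least quadratically,
$$c_\theta:=\varepsilon_\theta e^{t\psi(\theta)}\to J(1)^{t/T}\in(0,\infty),\qquad \varepsilon_\theta e^{\theta x_*}\to0.$$
We may therefore replace $e_\theta$ by $e^{\theta x}$ in the bracket, with an error that tends to $0$. By (6.1), the bracket then becomes
$$I_\theta=\inf_{q\in\mathcal A_a}\Big\{\mathbb E[D_T^qw(L_T)]+c_\theta\mathcal R_\theta(q)\Big\},$$
where
$$\mathcal R_\theta(q)=\mathbb E\int_0^TD_s^q\,e^{\theta L_s+(\tau-s)\psi(\theta)}\Delta_\theta(q_s)\,ds.$$
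The exponential weight tends to infinity for $s<\tau$ and to zero for $s>\tau$.

*Step 2: upper bound.* Let $q^*$ be the strategy of Proposition 5.1 for $\xi=w(L_T)$. Let $\hat q^\theta$ equal $q^*$ on the predictable set
$$\{s>\tau+\theta^{-1/3},\ L_{s-}\le\theta^{1/3}\}$$
and equal $q^\theta$ elsewhere. Only this set contributes to the penalty. For large $\theta$, Lemma 6.1 gives
$$\mathcal R_\theta(\hat q^\theta)\le C\exp\big(C\theta+\theta^{4/3}-\theta^{-1/3}\psi(\theta)\big)\to0.$$
Moreover, $\hat q^\theta$ converges pointwise to the strategy $\hat q$ equal to $q^\infty$ on $[0,\tau]$ and to $q^*$ on $(\tau,T]$. By Lemma 3.1(ii), (5.4) and Lemma 5.1(i),
$$\limsup_{\theta\to\infty} I_\theta\le\mathbb E[D_T^{\hat q}w(L_T)]=\mathbb E[D_\tau^{q^\infty}P_tw(L_\tau)]=Q_\tau P_tw(0).$$

*Step 3: lower bound.* Let $\theta_n\to\infty$, and let $\tilde q^n$ be $1/n$-optimal for $I_{\theta_n}$. Since $w\ge0$, Step 2 shows that $\mathcal R_{\theta_n}(\tilde q^n)$ is bounded. Write $\mathbb M$ for the finite measure $\mathbb P\otimes ds\otimes m$ on $\Omega\times[0,\tau]\times\mathbb R$. Lemma 6.1(ii) gives
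$$\int H_n\,|\tilde q^n-q^{\theta_n}|^2d\mathbb M\le C,$$
where
$$\log H_n=-X_s^{\tilde q^n}+\theta_n\big(L_s+\log\rho(g)\big)+(\tau-s)\psi(\theta_n).$$
The first term is bounded in $L^1(\mathbb M)$. The sum of the other two tends to $+\infty$ whenever $s<\tau$. So $H_n\to\infty$ in $\mathbb M$-measure. For every $M>0$,
$$\int|\tilde q^n-q^{\theta_n}|^2d\mathbb M\le\frac CM+4a^2\,\mathbb M(H_n<M).$$
Together with Lemma 6.1(iii), this shows that $\tilde q^n\to q^\infty$ in $\mathbb M$-measure. By (5.4), Lemma 5.1(i) and Lemma 3.1(ii),
$$I_{\theta_n}+\frac1n\ge\mathbb E[D_T^{\tilde q^n}w(L_T)]\ge\mathbb E[D_\tau^{\tilde q^n}P_tw(L_\tau)]\to Q_\tau P_tw(0).\qquad∎$$

### 6.2 From one maturity to all shorter ones

Let $A$ and $B$ be centred investors satisfying (i) of Theorem 4.1. We mark their data by superscripts and put $x_*=\log s_*$.

**Proposition 6.2.** *We have $\lambda^A=\lambda^B$ and $\sigma^A=\sigma^B$. Moreover, there is $c\in\mathbb R$ such that*
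$$P_t^Aw=e^{ct}P_t^Bw,\qquad 0<t<T,\quad w\in\mathcal W.$$

*Proof.* *Step 1: risk aversion.* The portfolios in (i) include all continuous piecewise linear functions of $S_T$ with compact support in $(s_*,\infty)$. Every bounded Borel function vanishing on $(0,s_*]$ is a bounded a.e. limit of such functions. By (4.1), the investors therefore agree on $h(L_T)$ for every bounded Borel $h$ vanishing on $(-\infty,x_*]$.

Take $h_n(x)=\mathbf 1_{\{x>x_*,\ \sin nx>0\}}$. Then $e^{\lambda h_n}$ converges weak-star to $\exp(\lambda\beta(\lambda)\mathbf 1_{x>x_*})$, where
$$\beta(\lambda)=\frac1\lambda\log\frac{1+e^\lambda}2 .$$
With $E=\{L_T>x_*\}$, Lemma 5.1(iii) gives the first equality in
$$\mathfrak p_T^A\big(\beta(\lambda^A)\mathbf 1_E\big)=\mathfrak p_T^B\big(\beta(\lambda^B)\mathbf 1_E\big)=\mathfrak p_T^A\big(\beta(\lambda^B)\mathbf 1_E\big).$$
The map $\beta\mapsto\mathfrak p^A_T(\beta\mathbf 1_E)$ is strictly increasing, because $E$ has positive probability and optimal strategies exist. Also, $\beta(\lambda)$ is strictly increasing by the power mean inequality. Hence $\lambda^A=\lambda^B$.

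Define $c$ by $J^A(1)=e^{cT}J^B(1)$. By homogeneity, truncation and (4.1),
$$J^A(w)=e^{cT}J^B(w)\tag{6.3}$$
for every nonnegative Borel $w$ that is constant on $(-\infty,x_*]$ and bounded by $C(1+e^{Cx})$.

*Step 2: use of the powers.* By (6.3), $\varepsilon_\theta$ is the same for both investors. Let $w\in\mathcal W$. For all sufficiently negative $x$, the function $w(x+\cdot)$ is constant on $(-\infty,x_*]$. Proposition 6.1 and (6.3) then give
$$Q^A_{T-t}P^A_tw(x)=e^{cT}Q^B_{T-t}P_t^Bw(x).\tag{6.4}$$
Both sides are real analytic in $x$, so (6.4) holds on $\mathbb R$.

*Step 3: removal of the convolution.* Let $t\downarrow0$ in (6.4). By Lemma 5.1(ii) and (5.5), $Q_T^Aw=e^{cT}Q_T^Bw$ for all $w\in\mathcal W$. Hence $e^{T\chi^A}=e^{T(\chi^B+c)}$.

The exponents are continuous and real at $0$, so $\chi^A=\chi^B+c$. This gives $\sigma^A=\sigma^B$ by (6.2), and $Q^A_s=e^{cs}Q_s^B$ for all $s$. Equation (6.4) becomes
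$$Q^A_{T-t}\big(P_t^Aw-e^{ct}P_t^Bw\big)=0.$$

By Wiener's theorem [18, Theorem 9.5], the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\mathbb R)$. This applies to the kernel of $Q^A_{T-t}$. The bounded continuous function $P_t^Aw-e^{ct}P_t^Bw$ therefore vanishes. ∎

### 6.3 From the driver to the signal

*Proof of (i)⇒(ii) in Theorem 4.1.* By Proposition 6.2 and Lemma 5.1(ii), for $w\in\mathcal W$,
$$(\mathcal L^A-\mathcal L^B)w(0)+(f^A-f^B)\big(w(0),\sigma w'(0),w\circ\ell-w(0)\big)=c\,w(0).\tag{6.5}$$
Let $\mathcal U$ be the set of nonnegative functions in $C_c^\infty(\mathbb J)$, extended by $0$ at the origin. For $u\in\mathcal U$, the function $w_u(x)=u(e^x-1)$ belongs to $\mathcal W$ and vanishes near $0$. Thus $\mathcal Lw_u(0)=\langle\Pi,u\rangle$.

*Step 1: limits, drift and unannounced jumps.* Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(0)=0$ and $\zeta'(0)=1$, and put $\zeta_n(x)=\zeta(nx)/n$. By dominated convergence, $\zeta_n\circ\ell\to0$ in $L^2(\Pi^A+\Pi^B)$.

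Apply (6.5) to $w=1+w_u+z\zeta_n$, which lies in $\mathcal W$ for large $n$. The case $z=1$ shows that $(\mathcal L^A-\mathcal L^B)\zeta_n(0)$ converges. Passing to the limit for general $z$, we find that
$$z\mapsto(f^A-f^B)(1,\sigma z,u)\quad\text{is affine.}$$

For either investor, let $r(z)$ be the unique minimizer of the strictly convex function $f_0(1,\sigma z,u,\cdot)$ on $[-a,a]$. By the envelope theorem, $z\mapsto f(1,\sigma z,u)$ has derivative $-\sigma^2r(z)$. So $r^A-r^B$ is constant.

For $\pm z$ large we have $r(z)=\pm a$. The constant thus equals both $a^A-a^B$ and its opposite. Hence $a^A=a^B$ and $r^A=r^B$.

Differentiating $f_0$ at $r=0$ shows that $r(z)=0$ exactly when $\sigma^2z=-b-\langle\Pi_0,yu\rangle$. Taking $u=0$ and then general $u\in\mathcal U$, we obtain $b^A=b^B$ and $\Pi_0^A=\Pi_0^B$.

*Step 2: the announced jumps.* Apply (6.5) to $w_u$. By (5.2),
$$\langle\Pi,u\rangle+f(0,0,u)=\min_{|r|\le a}\langle\Pi_0,ue^{-ry}\rangle+\Phi(u),\qquad\Phi(u):=\int\min_{|r|\le a}\langle K_g,ue^{-ry}\rangle\mu(dg).$$
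Step 1 then gives $\Phi^A=\Phi^B$ on $\mathcal U$.

For a probability $k$, the function $\varphi(r)=\langle k,ue^{-ry}\rangle$ is convex. We have $-\varphi'=d_+-d_-$, where $d_\pm(r)=\langle k,y^\pm ue^{-ry}\rangle$ and $y^\pm=\max(\pm y,0)$. Using $(d_+-d_-)^+=d_+-d_+\wedge d_-$, we get
$$\min_{[-a,a]}\varphi=\varphi(-a)-\int_{-a}^a(d_+-d_-)^+dr=\langle k,ue^{-a|y|}\rangle+\int_{-a}^ad_+\wedge d_-\,dr.$$
The last term vanishes unless $k$ is two-sided. Define
$$\Theta(u)=\int\langle k,y^+u\rangle\wedge\langle k,y^-u\rangle\,\Lambda(dk).\tag{6.6}$$
Then
$$\Phi(u)=\langle\Pi-\Pi_0,ue^{-a|y|}\rangle+\int_{-a}^a\Theta(ue^{-ry})\,dr.\tag{6.7}$$
If $u$ is supported on one side of $0$, the integral in (6.7) is zero. It follows that $\Pi^A=\Pi^B$.

*Step 3: the two-sided posteriors.* Fix $u\in\mathcal U$ and consider the continuous function
$$\delta(r)=(\Theta^A-\Theta^B)(ue^{-ry}).$$
Applying (6.7) to $ue^{-sy}$ for each $s\in\mathbb R$ shows that $\delta$ has zero integral over every interval of length $2a$. So $\delta$ is $2a$-periodic. On the other hand,
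$$0\le\Theta(ue^{-ry})\le\langle\Pi,y^+ue^{-ry}\rangle\to0\qquad\text{as }r\to+\infty.$$
Hence $\delta=0$, and $\Theta^A=\Theta^B$ on $\mathcal U$.

Theorem A.1 now gives $\Lambda^A=\Lambda^B$. Finally, (2.3) gives $\Pi_1^A=\Pi_1^B$ and $\kappa^A=\kappa^B$, and the limits $\pi^\circ=a/\lambda$ agree. ∎

## 7 Illustration

### 7.1 Signals on large jumps and on small jumps

In the examples of [1], $\nu$ is proportional to $|e|^{-1-\beta}de$ with $0<\beta<1$, and $\eta(e)$ is $e$ clipped to a compact symmetric subinterval of $(-1,1)$. The signal is either $\eta(e)\mathbf 1_{|e|\ge c}$ or $\eta(e)\mathbf 1_{|e|\le c}$. For the first signal, our assumptions hold for all $0<\beta<2$.

In both cases $\Lambda=0$. For the first signal, $\Pi_1$ has mass $\nu(|e|\ge c)$ and $\Pi_0$ is infinite. For the second, their roles are exchanged. In a given market, the quotes of Theorem 4.1 therefore reveal the type of signal and the threshold $c$. By Corollary 4.1, they also determine the gain of utility that [1] estimates by simulation.

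The announced jump sizes play no role. For instance, replacing the first signal by its sign changes no price.

### 7.2 Cases where identification fails

Fix $\kappa,\sigma,\lambda$ and symmetric limits. Let jumps of size $\frac12$ and $-\frac12$ each occur at rate one. Every jump is announced by a direction together with the probability $\epsilon$ that this direction is wrong. The number $\epsilon$ is drawn from a finitely supported law $\varrho$ on $(0,\frac12)$.

Then $\Pi_0=\Pi_1=0$, $b=\kappa$, and
$$\Lambda=\int(\delta_{k_\epsilon}+\delta_{k_{1-\epsilon}})\,\varrho(d\epsilon),\qquad k_\epsilon=(1-\epsilon)\delta_{1/2}+\epsilon\,\delta_{-1/2}.$$
Distinct laws $\varrho$ give distinct characteristics.

**Proposition 7.1.** *(i) Let $M>0$. Suppose that two laws $\varrho$ have the same mean, and that $\log\frac{1-\epsilon}\epsilon\ge a+2\lambda M$ on their supports. Then they give the same price to every claim with $|F|\le M$.*

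*(ii) Suppose that the limits are removed, so that all bounded strategies are allowed. Then the prices of all claims depend on $\varrho$ only through $\int\sqrt{\epsilon(1-\epsilon)}\,\varrho(d\epsilon)$.*

*Proof.* The solution of (5.3) for $\xi=1$ is $j_t=e^{(T-t)f(1,0,0)}$. If $|F|\le M$, Proposition 5.1 places the solution for $\xi=e^{\lambda F}$ between $e^{-\lambda M}j_t$ and $e^{\lambda M}j_t$. As in the proof of that proposition, the same bounds hold a.e. for $v_\pm=Y_{t-}+U_t(\pm\frac12)$. Hence $|\log(v_+/v_-)|\le2\lambda M$.

Along this solution, the minimizer of $f_1(k_\epsilon,\cdot)$ over $r\in\mathbb R$ is
$$r=\log\frac{(1-\epsilon)v_+}{\epsilon\,v_-}.$$

In case (i), the constrained minimizer is therefore $a$ for $k_\epsilon$ and $-a$ for $k_{1-\epsilon}$. The minimum values are affine in $\epsilon$, so the two drivers agree along the solution. Uniqueness for (5.3) gives (i).

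For (ii), fix $F$. When $a$ is large, all these minimizers are interior, and the last term of (5.1) equals
$$4\sqrt{v_+v_-}\int\sqrt{\epsilon(1-\epsilon)}\,\varrho(d\epsilon)-v_+-v_- .$$
Two laws with the same integral thus give the same $J_T(e^{\lambda F})$ and $J_T(1)$ for all large $a$. We let $a\to\infty$. The limits are positive, since $f(1,0,0)\ge-2-\kappa^2/(2\sigma^2)$. ∎

## Appendix A. A uniqueness result for laws of posteriors

It is classical that a finite statistical experiment is determined, up to equivalence, by its Hellinger transform; see Torgersen [19]. Likewise, the expectations of $|\langle k,\phi\rangle|$ over all directions $\phi$ determine the law of a random probability vector; see Molchanov *et al.* [16]. We borrow the Hellinger transform from the first theory. In our case only the directions with the sign of $y$ are available, and $\Lambda$ may be infinite.

**Theorem A.1.** *Let $\Pi$ be a measure on $\mathbb J$ with $\langle\Pi,y^2\rangle<\infty$. A measure $\Lambda$ on the two-sided probabilities such that $\int k\,\Lambda(dk)\le\Pi$ is determined by the values on $\mathcal U$ of the functional $\Theta$ in (6.6).*

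*Proof.* We have $|\Theta(u)-\Theta(u')|\le\langle\Pi,|y||u-u'|\rangle$, and $\mathcal U$ is dense in the positive cone of $L^1(|y|\Pi)$. So $\Theta$ is known on this cone.

For $\Lambda$-a.e. $k$, the numbers $M_\pm(k)=\langle k,(y^\pm)^2\rangle$ are positive and finite. Define the probabilities $k^\pm=(y^\pm)^2k/M_\pm$. The measure $\bar\Lambda=\sqrt{M_+M_-}\,\Lambda$ is finite, with mass at most $\frac12\langle\Pi,y^2\rangle$.

Let $\phi_+,\phi_-$ be Borel functions with values in $[\frac12,\frac32]$. For $s>0$ we know
$$\Theta(y^+\phi_++s\,y^-\phi_-)=\int\big(M_+\langle k^+,\phi_+\rangle\big)\wedge\big(sM_-\langle k^-,\phi_-\rangle\big)\,\Lambda(dk).\tag{A.1}$$
For $x_1,x_2>0$ and $\beta=\frac12+i\omega$ with $\omega\in\mathbb R$, splitting the integral at $s=x_1/x_2$ gives
$$\int_0^\infty(x_1\wedge sx_2)\,s^{-1-\beta}ds=\frac{x_1^{1-\beta}x_2^\beta}{\beta(1-\beta)}.$$
We integrate (A.1) against $s^{-1-\beta}ds$. Fubini's theorem applies because $\bar\Lambda$ is finite. We thus know
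$$\int(M_-/M_+)^{i\omega}\,\langle k^+,\phi_+\rangle^{1-\beta}\,\langle k^-,\phi_-\rangle^{\beta}\,\bar\Lambda(dk).$$

Take $\phi_+=1+\sum_{j\le n}s_jh_j$ and $\phi_-=1+\sum_{n<j\le n'}s_jh_j$, with $h_j$ real, bounded and Borel, and $s_j$ small. Differentiate once in each $s_j$ at $0$. The resulting constant is a product of falling factorials of $1-\beta$ and $\beta$. It is nonzero since $\beta\notin\mathbb Z$. Hence we know the $\bar\Lambda$-integral of every function
$$(M_-/M_+)^{i\omega}\prod_{j\le n}\langle k^+,h_j\rangle\prod_{n<j\le n'}\langle k^-,h_j\rangle .$$

These functions are bounded, include the constant $1$, and form a class stable under products and conjugation. They generate the $\sigma$-algebra, because $k$ is the normalization of $y^{-2}\big(k^++(M_-/M_+)k^-\big)$. By the functional monotone class theorem, their integrals determine $\bar\Lambda$, and therefore $\Lambda$. ∎
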